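# Reinforcement Learning for Control with an Infinite-Horizon Stability Guarantee: A Finite-Sample Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when finite data allow model-free reinforcement learning (RL) to stabilize an unknown nonlinear stochastic system for all time. We assume a bound on the one-step growth of the second moment, and that some member of a given policy class is exponentially mean square stabilizing. No mixing, coverage, smoothness of the dynamics, Lyapunov function class or initial stabilizing controller is needed. A finite-sample guarantee exists if and only if the class has finite sequential fat-shattering dimension at every scale. With $m$ actions, contraction horizon $H$ and class complexity $D$, the number and the length of the training trajectories are both $m^HD$ up to lower-order factors, and neither can be improved. The controller keeps adapting after deployment, which is unavoidable. For kernel policies, we also give a convex policy gradient algorithm that stabilizes globally. These guarantees are pathwise and in clipped mean square. For the unclipped second moment to decay during learning, we show that the moment order required of the best policy is exactly $2m^H$.

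## 1 Introduction

Reinforcement learning is used to design controllers for systems that are too complicated to model. Training produces finitely many trajectories of finite length, whereas stability is a statement about the whole future. When such data can support a stability guarantee is a basic question of learning-based control.

The usual approach is Lyapunov's method. In [1], the pointwise decrease condition was replaced by a single inequality averaged over infinitely many samples. Han et al. [2] posed the finite-sample problem: use $M$ trajectories of length $T$ to obtain a stabilizing controller with high probability. Their analysis assumes a known mixing rate, and the convergence of their policy gradient algorithm is left open. In [3], generalization bounds were proved for certificates of a given closed loop. The survey [4] lists the extension to learned controllers and general nonlinear systems as an open problem.

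Finite-sample results for nonlinear systems have so far needed more structure. In [5], policy gradient was shown to stabilize smooth systems near an equilibrium. The bounds in [6] concern control-affine systems over a fixed horizon, and use expert data and a coverage constant. A model-based theory for countable state spaces was developed in [7].

Another line of work searches among candidate controllers while the plant runs. Dense search gives asymptotic stabilization [8, 9]. In [10], a bandit algorithm was used, with a gain bound exponential in the number of destabilizing candidates. In finite-horizon RL, importance weighting gives a logarithmic dependence on the number of policies [11]. The price is exponential in the horizon, and it persists under several forms of access to the system [12, 13]. These finite-horizon results do not address stability.

In this paper, we solve the learning problem of [2], with an adaptive controller, whenever the policy class contains an exponentially stabilizing member. The contributions are as follows.

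1. We obtain an exponential bound on the state for all time from $M$ trajectories of length $T$. The complexity of the policy class takes the place of the mixing time (Theorems 1 and 2).
2. We give a globally stabilizing policy gradient algorithm whose computation is polynomial in the elapsed time (Theorem 3).
3. We characterize the policy classes that admit a finite-sample guarantee, prove matching lower bounds on $M$ and $T$, and identify the moment order needed for unclipped mean square stability (Theorems 4–6).

Several tools come from online learning. Our weight update is a variant of Exp4 with implicit exploration [14, 15], and Lemma 1 adapts the covering argument of [16–18]. Section 4 uses the sequence form of a strategy [19], penalized flow constraints [20], kernel relaxation [21] and online gradient descent [22]. Combination locks are a standard source of lower bounds [12].

Section 2 states the problem. Section 3 proves the finite-sample guarantee, and Section 4 develops the policy gradient algorithm. Section 5 gives the lower bounds and treats the unclipped second moment.

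## 2 Preliminaries

### 2.1 Problem statement

Consider the Markov decision process
$$s_{t+1}\sim P(\cdot\mid s_t,a_t),\qquad s_0\sim\rho,$$
on a Borel set $\mathcal S\subseteq\mathbb R^n$, with an action set $\mathcal A$ of size $m\ge2$. Let $c(s)=\|s\|^2$.

The controller measures $c(s_t)$ and an observation $o_t$. The observation is a Borel function of $s_t$ with values in a separable metric space $\mathcal O$. State feedback is the case $o_t=s_t$. A *plant* consists of $\mathcal S$, $P$, $\rho$ and the observation map, all unknown.

A *policy* is a continuous map $o\mapsto\pi(\cdot|o)$ into the distributions on $\mathcal A$. If $\mathcal O$ is discrete, this includes all deterministic policies. A *controller* may use the whole past. A class $\Pi$ of policies is given, together with constants $\Lambda\ge1$, $H\in\mathbb Z_{\geq 1}$ and $\Delta\in(0,1]$.

**Assumption 1.** For all $s$ and $a$, $\int c(s')P(ds'|s,a)\le\Lambda c(s)$.

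**Assumption 2.** There is an unknown $\pi^*\in\Pi$ such that $\mathbb E^{\pi^*}[c(s_H)\mid s_0=s]\le e^{-\Delta}c(s)$ for all $s$.

Write $K=m^H$. Assumption 2 expresses exponential mean square stability. If $\mathbb E^{\pi^*}c(s_t)\le\kappa e^{-\gamma t}c(s_0)$ from every state, with $\gamma\le1$, we may take
$$H=\lceil\gamma^{-1}\log\kappa\rceil+1,\qquad\Delta=\gamma,\qquad\text{so that}\quad K\le m^2\kappa^{(\log m)/\gamma}.\tag{1}$$

A *method* runs $M$ training trajectories of $T$ steps, each started independently from $\rho$. It then deploys a controller on a fresh, infinitely long trajectory. Probabilities refer to training and deployment together.

**Definition 1.** The class $\Pi$ *admits a finite-sample guarantee* if, for all $\Lambda,H,\Delta$ and $\delta>0$, there are finite $M,T,B$, a rate $\nu>0$ and a method such that
$$\mathbb P\big(c(s_t)\le Be^{-\nu t}c(s_0)\ \text{ for all }t\ge0\big)\ge1-\delta$$
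on every plant satisfying Assumptions 1 and 2.

**Remark 1.** The method cannot simply return a member of $\Pi$. Let $\Pi$ consist of two constant actions. Let both contract the state during the first $T$ steps, after which one contracts it and the other expands it. Training cannot distinguish the two. If both expand after time $T$, the same example shows that Assumption 2 cannot be verified from the data.

**Remark 2.** We do not use the test in [2, Theorem 1], because its hypotheses cannot hold together. In the notation of that paper, the sample average telescopes and is at least $-\alpha_2\bar c/T$. It is required to be at most $-\epsilon$, while the condition on $T$ forces $\epsilon\ge(\alpha_2+\alpha_3)\bar c/T$.

### 2.2 Complexity of a policy class

**Definition 2** (cf. [16, 18]). An *$\alpha$-tree* for $V\subseteq\Pi$ is a complete binary tree whose internal nodes carry labels $(o,a,y)$, with the following property. For every root-to-leaf path, some $\pi\in V$ satisfies $\pi(a|o)\le y$ at each left turn and $\pi(a|o)\ge y+\alpha$ at each right turn. The *sequential fat-shattering dimension* $d_\alpha(V)$ is the supremum of the depths of these trees. We set $d_\alpha(\emptyset)=-1$.

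An *expert* $i$ is a Borel rule that maps $o_0,\dots,o_t$ to a distribution $\mu^i_t$ on $\mathcal A$.

**Definition 3.** For $D\ge1$, an *$(\epsilon,D)$-cover* of $\Pi$ is a countable family of experts, with weights $w_0(i)$ summing to one, that has the following property. For every $\pi\in\Pi$, $t\ge1$ and $o_0,\dots,o_{t-1}$, some expert satisfies
$$w_0(i)\ge(t+1)^{-D},\qquad \mu^i_\tau(a)\le\pi(a|o_\tau)+\epsilon\quad\text{for all }\tau<t,\ a\in\mathcal A.$$

A class of $N\ge2$ policies is its own $(0,\log_2N)$-cover. For a family that is uniformly Lipschitz in $p$ bounded parameters, a grid gives $D=O(p\log(1/\epsilon))$. Softmax networks with bounded weights and inputs are an example. In general we have the following.

**Lemma 1.** If $0<\epsilon\le1$ and $d=d_{\epsilon/4}(\Pi)<\infty$, then $\Pi$ has an $(\epsilon,D)$-cover with $D=1+d\log_2(48m/\epsilon)$.

*Proof.* Put $\alpha=\epsilon/4$. The intervals $I_j=((j-1)\alpha,(j+1)\alpha)$, $0\le j\le\lceil1/\alpha\rceil$, cover $[0,1]$. Their number $Q$ is at most $6/\epsilon$.

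An expert is indexed by a list of at most $d$ corrections $(\tau,a,j)$. It starts with $V=\Pi$ and processes the pairs $(\tau,a)$ in lexicographic order. At each pair, let $V_j=\{\pi\in V:\pi(a|o_\tau)\in I_j\}$.

- If the list has an entry $(\tau,a,j)$, take the first one, set $y_\tau(a)=(j+1)\alpha$, and replace $V$ by $V_j$.
- Otherwise, let $j_0$ be the least $j$ with $d_\alpha(V_j)=d_\alpha(V)$, or $0$ if there is none. Set $y_\tau(a)=(j_0+3)\alpha$.

The expert outputs $y_\tau/\sum_ay_\tau(a)$. This rule is Borel. Indeed, a finite tree is witnessed by finitely many continuous policies, so $d_\alpha(V_j)\ge k$ is an open condition on the observations.

Fix $\pi$ and the observations. At each pair choose $j$ with $\pi(a|o_\tau)\in I_j$, and enter a correction exactly when $d_\alpha(V_j)<d_\alpha(V)$. Since $\pi$ stays in $V$, there are at most $d$ corrections.

At a pair without a correction we have $j_0\le j\le j_0+2$. If $j$ were larger, trees for $V_{j_0}$ and $V_j$ could be joined under the root $(o_\tau,a,(j_0+1)\alpha)$, giving a tree deeper than $d_\alpha(V)$. So at every pair,
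$$\pi(a|o_\tau)\le y_\tau(a)\le\pi(a|o_\tau)+\epsilon.$$
Hence $\sum_ay_\tau(a)\ge1$, and normalization preserves the upper bound.

Give a list the weight $(d+1)^{-1}\prod\big((\tau+1)(\tau+2)mQ\big)^{-1}$, with one factor per entry. These weights sum to one. A list with all $\tau<t$ has weight at least $(12m/\epsilon)^{-d}(t+1)^{-2d}\ge(t+1)^{-D}$. $\square$

## 3 Finite-sample stability analysis

The argument has two steps. First, we show that learning along one trajectory causes only a bounded total growth of the state, whatever the dynamics. Second, we use training to make the state decay during an initial period. If this period is long enough, the decay absorbs all the growth that later learning can cause.

Divide time into blocks of $H$ steps, and put
$$C_k=c(s_{kH}),\qquad r_k=C_k/C_{k-1}.$$
The origin is absorbing by Assumption 1, and we set $r_k=0$ there.

At the start of block $k$, the controller draws an expert from $w_{k-1}$ and follows it for $H$ steps. It then computes
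$$p_k(i)=\prod_t\mu^i_t(a_t),\qquad q_k=\sum_iw_{k-1}(i)p_k(i),$$
where the product runs over the block. Given a penalty $u_k\ge0$ determined by the trajectory so far, it sets
$$w_k(i)=\frac{w_{k-1}(i)}{Z_k\,\big(1+u_kp_k(i)/q_k\big)},\tag{2}$$
where $Z_k$ normalizes the weights.

For the analysis, let $p_k^+=\prod_t(\pi^*(a_t|o_t)+\epsilon)$. We use three expectations over block $k$, each conditional on the preceding trajectory. They are $\mathbb E_k$ under our controller, $\mathbb E_k^*$ under $\pi^*$, and $\mathbb E_k^{\mathbf a}$ under the fixed word $\mathbf a\in\mathcal A^H$. The supremum over all controllers is denoted by $\overline{\mathbb E}_k$.

**Lemma 2.** If $m\epsilon H\le1$, then every nonnegative function $\varphi$ of the block satisfies
$$\mathbb E_k[\varphi/q_k]\le K\,\overline{\mathbb E}_k\varphi,\qquad
\mathbb E_k[\varphi p_k^+/q_k]\le\sum_{\mathbf a}\mathbb E_k^{\mathbf a}[\varphi p_k^+]\le\mathbb E_k^*\varphi+2m\epsilon H\,\overline{\mathbb E}_k\varphi .$$

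*Proof.* The law of the block is given by $\mathbb E_k\varphi=\sum_{\mathbf a}\mathbb E_k^{\mathbf a}[q_k\varphi]$. This proves the first two inequalities.

For the last one, expand the product $p_k^+$. The term that takes $\epsilon$ on a set $F$ of times contributes $(m\epsilon)^{|F|}$ times an expectation of $\varphi$. That expectation is under the controller that acts uniformly on $F$ and follows $\pi^*$ elsewhere. The empty set gives $\mathbb E_k^*\varphi$. The other coefficients sum to $(1+m\epsilon)^H-1\le2m\epsilon H$. $\square$

**Lemma 3.** Let $v_j=u_j^2/(q_j+u_j)$. With an $(\epsilon,D)$-cover, almost surely for all $k$,
$$\exp\Big(\sum_{j\le k}u_j\Big)\le(kH+1)^D\prod_{j\le k}e^{v_j}\big(1+u_jp_j^+/q_j\big).$$

*Proof.* Since $p_j(i)\le1$,
$$Z_j=1-\sum_iw_{j-1}(i)\frac{u_jp_j(i)}{q_j+u_jp_j(i)}\le1-\frac{u_jq_j}{q_j+u_j}\le e^{-u_j+v_j}.$$
Take an expert $i$ that covers $\pi^*$ on the realized observations. Then $p_j(i)\le p_j^+$ for $j\le k$. By (2) and $w_k(i)\le1$,
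$$(kH+1)^{-D}\le w_0(i)\le\prod_{j\le k}Z_j\big(1+u_jp_j^+/q_j\big).$$
Substituting the bound on $Z_j$ gives the claim. $\square$

We now penalize the logarithm of the growth. Define
$$\zeta=\Delta/12,\qquad \ell_k=\log(1+r_k/\zeta),\qquad h=\log(1+\Lambda^H/\zeta)>2.5 .$$
The two assumptions and Jensen's inequality give
$$\overline{\mathbb E}_ke^{\ell_k}\le e^h,\qquad \log\zeta+\mathbb E_k^*\ell_k\le\log(\zeta+e^{-\Delta})\le-\tfrac34\Delta .\tag{3}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and take an $(\epsilon,D)$-cover with $\epsilon\le\Delta/(16mHh)$. Run (2) with $u_k=\eta\ell_k$, where $\eta=\Delta/(48Kh^2)$. Then, from every initial state,
$$\mathbb E\,C_k^\eta\le(kH+1)^De^{-\eta\Delta k/2}\,C_0^\eta .\tag{4}$$
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$C_k\le e^{\Omega-\Delta k/4}C_0\ \text{ for all }k,\qquad\text{where}\quad
\Omega=\frac1\eta\Big(D\log\frac{4DH}{\eta\Delta}+\log\frac1\delta\Big).\tag{5}$$
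Moreover, $s_t\to0$ almost surely, and $\mathbb E\min(\|s_t\|^2,\bar c)\to0$ exponentially for every $\bar c>0$.

*Proof.* Let $X_k=\zeta^\eta e^{v_k}(1+u_kp_k^+/q_k)$. Since $r_k^\eta\le\zeta^\eta e^{u_k}$, Lemma 3 gives
$$C_k^\eta\le(kH+1)^DC_0^\eta\prod_{j\le k}X_j .\tag{6}$$

By (3), under any controller $\ell_k$ is stochastically dominated by $h+Y$, where $Y$ is a standard exponential variable. Integration gives $\overline{\mathbb E}_k[\ell_k^2e^{\eta\ell_k}]\le3h^2$. Also $\overline{\mathbb E}_k\ell_k\le h$.

We have $v_k\le\min(u_k,u_k^2/q_k)$, and $e^x\le1+xe^x$ for $x\ge0$. Therefore
$$\zeta^{-\eta}X_k\le1+\frac{u_k^2e^{u_k}}{q_k}+\big(u_k+u_k^2e^{u_k}\big)\frac{p_k^+}{q_k}.$$
Lemma 2 and $K\ge2$ now give
$$\mathbb E_kX_k\le\zeta^\eta\big(1+\eta\,\mathbb E_k^*\ell_k+2m\epsilon Hh\eta+6Kh^2\eta^2\big).$$
Each of the last two terms is at most $\eta\Delta/8$. By (3), $\mathbb E_kX_k\le e^{-\eta\Delta/2}$.

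Thus $e^{\eta\Delta k/2}\prod_{j\le k}X_j$ is a nonnegative supermartingale, and (4) follows from (6). By the maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. To deduce (5), use $\log(1+x)\le\log b+x/b$ with $x=kH$ and $b=4DH/(\eta\Delta)\ge1$.

Finally, $\mathbb E\,c(s_{kH+j})^\eta\le\Lambda^{\eta H}\mathbb EC_k^\eta$ for $0\le j<H$. So $\mathbb E\,c(s_t)^\eta$ decays exponentially. Its summability gives almost sure convergence, and $\min(c,\bar c)\le\bar c^{1-\eta}c^\eta$ gives the last claim. $\square$

**Remark 3.** For $N$ policies, the proof allows $N$ in place of $(kH+1)^D$. The overshoot is then at most $(N/\delta)^{1/\eta}$. For fixed $m,H,\Lambda,\Delta$, this is polynomial in $N$, whereas trying the candidates in turn can cost a factor exponential in $N$.

Training removes the factor $e^\Omega$. Fix $\delta\in(0,1/5)$ and an $(\epsilon,D)$-cover with $\epsilon\le\delta\Delta/(96mHh)$. Put
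$$J=\lceil4\Omega/\Delta\rceil,\qquad T=JH,\qquad \eta'=\frac{\delta\Delta}{96Kh},\qquad g(y)=y+\delta y^{1/h}.$$

*Training.* Run (2) through $M$ trajectories of $J$ blocks. The weights carry over between trajectories, and the experts read the concatenated observations. Start each trajectory with $y_0=\delta$. While $y_{k-1}<1$, set
$$y_k=\min(1,e^{\Delta/2}r_ky_{k-1}),\qquad u_k=\eta'g(y_k).$$
Once $y$ has reached $1$, keep it there and use $u=0$ for the remaining blocks of that trajectory.

*Deployment.* Pick one of the $M$ training trajectories uniformly, and restore the learner's memory as it was when that trajectory began. Apply the training rule for $J$ blocks. Then start the controller of Theorem 1 afresh.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that
$$M\ge\frac{96\,KhD\log(MT+1)}{\delta^2\Delta}.$$
Then, with probability at least $1-5\delta$, the deployed trajectory satisfies
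$$c(s_{kH})\le\frac{e^{-\Delta k/4}}{\delta}\,c(s_0),\qquad
c(s_t)\le\frac{16H\Lambda^H}{\delta^2\Delta}\,e^{-\Delta\lfloor t/H\rfloor/8}\,c(s_0)\tag{7}$$
for all $k$ and $t$. In addition, $s_t\to0$ almost surely.

*Proof.* Call a training block *active* if $y_{k-1}<1$. On such a block, let $z=y_{k-1}^{1/h}$. Since $e^{\Delta/2}\Lambda^H\le e^h$, Jensen's inequality gives $\overline{\mathbb E}_ky_k^{1/h}\le ez$. On $[0,1]$ we have $g(y)\le2y^{1/h}\le2$. Hence
$$\overline{\mathbb E}_kg(y_k)\le6z,\qquad\overline{\mathbb E}_kg(y_k)^2\le12z .$$
Under $\pi^*$, the mean of $y_k$ is at most $e^{-\Delta/2}y_{k-1}$. So
$$\mathbb E_k^*g(y_k)\le y_{k-1}+\delta e^{-\Delta/(2h)}z\le g(y_{k-1})-\frac{\delta\Delta}{4h}z .$$
By Lemma 2 and the choice of $\eta'$ and $\epsilon$,
$$\frac1{\eta'}\,\mathbb E_k\frac{u_k^2+u_kp_k^+}{q_k}\le g(y_{k-1})+\Big(12K\eta'+12m\epsilon H-\frac{\delta\Delta}{4h}\Big)z\le g(y_{k-1}).$$

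Lemma 3 is pathwise, so it applies to the concatenated training run. Taking logarithms and expectations,
$$\mathbb E\sum_{\text{active blocks}}\big(g(y_k)-g(y_{k-1})\big)\le\frac{D\log(MT+1)}{\eta'}\le M\delta .$$
The sum telescopes within each trajectory, and $g(\delta)\le2\delta$. A uniformly chosen training trajectory therefore has $\mathbb Eg(y_J)\le3\delta$, and so $\mathbb P(y_J=1)\le3\delta$.

The first $J$ deployed blocks have the same law as that trajectory. Thus, with probability at least $1-3\delta$,
$$C_k\le\delta^{-1}e^{-\Delta k/2}C_0\quad\text{for all }k\le J.$$
By Theorem 1, outside a further event of probability at most $\delta$, we have $C_{J+j}\le e^{\Omega-\Delta j/4}C_J$ for all $j$. Since $\Omega\le\Delta J/4$, the first bound in (7) follows.

For intermediate times, let $b_k=16H\Lambda^He^{\Delta k/8}/(\delta\Delta)$. Markov's inequality gives
$$\sum_{k\ge0}\sum_{j<H}\mathbb P\big(c(s_{kH+j})>b_kC_k\big)\le\sum_{k\ge0}\frac{H\Lambda^H}{b_k}\le\delta .$$
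This proves the second bound. Almost sure convergence follows from Theorem 1. $\square$

**Remark 4.** Up to logarithms and factors polynomial in $H$, $1/\Delta$ and $\log\Lambda$, Theorem 2 uses
$$T\approx m^HD,\qquad M\approx m^HD/\delta^2.$$
The bounds (7) do not depend on $\Pi$, and the state dimension enters only through $D$. The proofs of (4), (5) and (7) apply to any measured nonnegative function $c$. A good prior guess of a Lyapunov function can therefore be used as $c$ to reduce $H$.

## 4 Reinforcement learning by convex policy gradient

The update (2) tracks every expert and is expensive for large classes. For kernel policies it can be replaced by a gradient step. In this section, we strengthen Assumption 1 to
$$c(s_{t+1})\le\Lambda c(s_t)\quad\text{almost surely},\tag{8}$$
so that $0\le\ell_k\le h$. Let $\phi$ be a Borel feature map from $\mathcal O$ into the unit ball of a separable Hilbert space, and let $\epsilon=\Delta/(16mHh)$.

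**Assumption 3.** There are a known $R\ge1$ and unknown vectors $\vartheta_a$ with $\sum_a\|\vartheta_a\|^2\le R^2$, such that for all $o$ and $a$,
$$\pi^*(a|o)\le\langle\vartheta_a,\phi(o)\rangle\le\pi^*(a|o)+\epsilon.$$

For the Gaussian kernel on a compact subset of Euclidean space, the feature functions are dense among the continuous functions. In that case every policy satisfies Assumption 3 for some $R$.

### 4.1 Policy gradient

The usual policy gradient objective is nonconvex because the probability of an action sequence is a product. We parameterize the product itself.

Number the steps of a block by $j=1,\dots,H$. Let $\psi(o,a)=\mathbf e_a\otimes\phi(o)$, where $\mathbf e_a$ is a coordinate vector of $\mathbb R^m$. For $\theta=(\theta^1,\dots,\theta^H)$, put
$$x_0=1,\qquad x_j=\big\langle\theta^j,\ \psi(o_1,a_1)\otimes\cdots\otimes\psi(o_j,a_j)\big\rangle .$$
Write $x_j(a)$ for the value obtained by replacing $a_j$ with $a$, and let $[x]_+=\max(x,0)$.

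The controller $\pi_\theta$ chooses $a$ with probability proportional to $[x_j(a)]_+$. If all these numbers vanish, it chooses uniformly. On a block with uniformly random actions, define the convex function
$$f_k(\theta)=K\ell_k[x_H]_++h\sum_{j=1}^Hm^{j-1}\chi_j,\qquad \chi_j=\Big[x_{j-1}-\sum_ax_j(a)\Big]_+ .\tag{9}$$
Its subgradients have norm at most $hK+h(1+\sqrt m)K/(m-1)\le G$, where $G=4hK$. Let $F_k(\theta)$ be its conditional mean.

**Lemma 4.** For every $\theta$, the conditional mean of $\ell_k$ under $\pi_\theta$ is at most $F_k(\theta)$. There is a fixed $\theta^\circ$ with $\|\theta^\circ\|\le W:=\sqrt H R^H$ such that $F_k(\theta^\circ)\le\mathbb E_k^*\ell_k+\Delta/8$ for all $k$.

*Proof.* Let $P_j$ be the product of the probabilities that $\pi_\theta$ assigns to the first $j$ actions. Put $b_j=[P_j-[x_j]_+]_+$, so that $b_0=0$. Because $\pi_\theta$ is proportional to $[x_j(\cdot)]_+$,
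$$\sum_ab_j(a)=\Big[P_{j-1}-\sum_a[x_j(a)]_+\Big]_+\le b_{j-1}+\chi_j .$$
Take conditional expectations under uniform actions. Then $m^j\mathbb Eb_j\le m^{j-1}\mathbb E(b_{j-1}+\chi_j)$, and hence $K\mathbb Eb_H\le\sum_jm^{j-1}\mathbb E\chi_j$. The mean of $\ell_k$ under $\pi_\theta$ is therefore
$$K\,\mathbb E[P_H\ell_k]\le K\,\mathbb E\big[\ell_k[x_H]_+\big]+hK\,\mathbb Eb_H\le F_k(\theta).$$

Let the $j$th component of $\theta^\circ$ be $(\sum_a\mathbf e_a\otimes\vartheta_a)^{\otimes j}$. By Assumption 3, all $\chi_j$ vanish at $\theta^\circ$, and $0\le x_H\le p_k^+$. Lemma 2 gives the second claim. $\square$

**Algorithm 1** (convex policy gradient). Set $p=\Delta/(8h)$, $\beta=\Delta/(2G^2)$ and $\theta_0=0$. In block $k$:

1. With probability $1-p$, follow $\pi_{\theta_{k-1}}$ and keep $\theta_k=\theta_{k-1}$.
2. Otherwise, act uniformly. Take a subgradient of (9), and let $\theta_k$ be the projection of $\theta_{k-1}-\beta\nabla f_k(\theta_{k-1})$ onto the ball of radius $W$.

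Inner products of the tensor features are products of kernel values. Block $k$ therefore needs a number of kernel evaluations and arithmetic operations that is polynomial in $k$, $H$ and $m$.

### 4.2 Lyapunov function

The algorithm never estimates a Lyapunov function of the plant. As in classical adaptive control, the analysis uses one for the plant and the learner together:
$$U_k=\sum_{j\le k}\log(r_j+\zeta)+\frac{\|\theta_k-\theta^\circ\|^2}{2\beta p}.$$

**Theorem 3.** Let (8) and Assumptions 2 and 3 hold, and put
$$\lambda=\frac{\Delta^3}{192^2\,Hh^4(mR)^{2H}}.$$
From every initial state, Algorithm 1 satisfies $\mathbb EC_k^\lambda\le2e^{-\lambda\Delta k/8}C_0^\lambda$. With probability at least $1-\delta$,
$$C_k\le(2/\delta)^{1/\lambda}e^{-\Delta k/8}C_0\quad\text{for all }k.$$
The almost sure and clipped mean square conclusions of Theorem 1 also hold.

*Proof.* By Lemma 4, $\mathbb E_k\ell_k\le F_k(\theta_{k-1})+ph$. Convexity and the nonexpansiveness of the projection give
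$$\mathbb E_k\frac{\|\theta_k-\theta^\circ\|^2-\|\theta_{k-1}-\theta^\circ\|^2}{2\beta p}\le F_k(\theta^\circ)-F_k(\theta_{k-1})+\frac{\beta G^2}2 .$$
Adding these inequalities and using (3),
$$\mathbb E_k[U_k-U_{k-1}]\le-\frac{3\Delta}4+\frac\Delta8+\frac\Delta8+\frac\Delta4=-\frac\Delta4 .$$

The increments are bounded in absolute value by $h+2GW/p\le b$, where $b=3GW/p$. Since $\lambda=\Delta/(4b^2)$, Hoeffding's lemma shows that $\exp(\lambda U_k+\lambda\Delta k/8)$ is a supermartingale. Its initial value is at most $e^{p/36}\le2$.

Finally, $C_k\le e^{U_k}C_0$. Taking expectations and applying the maximal inequality gives the two bounds. The remaining conclusions follow as in Theorem 1. $\square$

## 5 Sharpness of the guarantees

Each plant constructed in this section has a finite mode, together with a rule for multiplying $c$ at each step. Assigning a ray to each mode realizes it in $\mathbb R^2$. We take $c(s_0)=1$. The lower bounds hold even if the controller sees the full state.

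### 5.1 Characterization of policy classes

**Theorem 4.** A nonempty class $\Pi$ admits a finite-sample guarantee if and only if $d_\alpha(\Pi)<\infty$ for every $\alpha>0$.

*Proof.* Sufficiency follows from Lemma 1 and Theorem 2.

Suppose that $d_\alpha(\Pi)=\infty$. Put $\sigma=\alpha^2/32$ and $(\Lambda,H,\Delta)=(2,1,\sigma)$. Fix a method with parameters $M,T,B$, and an $\alpha$-tree of depth $d$.

Each path $\xi\in\{-1,1\}^d$, where $+1$ means a right turn, defines a plant. For the first $T$ steps, the plant multiplies $c$ by $e^{-\sigma}$. It then visits the nodes of the path in order. At a node $(o,a,y)$ with turn $\xi_j$, it displays $o$ and multiplies $c$ by
$$r=1+\sigma-\frac{\alpha\xi_j}{8}\Big(\mathbf 1\{a_t=a\}-y-\frac\alpha2\Big)\in(0,2).$$
In all other modes, it multiplies $c$ by $e^{-\sigma}$.

A policy that realizes $\xi$ has $\mathbb Er\le1+\sigma-\alpha^2/16\le e^{-\sigma}$ at each node of the path. Thus both assumptions hold.

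Choose $\xi$ uniformly at random. Training reveals nothing about it, and $\xi_j$ is independent of the past and of the current action. The expression in parentheses has absolute value at most one. Averaging over $\xi_j$ gives
$$\mathbb E[r^{-1}\mid\text{past},a_t]\le\frac{1+\sigma}{(1+\sigma)^2-\sigma/2}\le\frac1{1+\sigma/2}\le e^{-\sigma/3}.$$
By Markov's inequality, $\mathbb P(c(s_{T+d})\le B)\le Be^{\sigma T-\sigma d/3}$. For large $d$ this is below $1/2$, so the method fails on some plant. $\square$

### 5.2 Number and length of trajectories

**Theorem 5.** Let $b,H_0\ge1$ be integers, $\gamma\in(0,1]$ and $B\ge1$. Put
$$\kappa=e^{\gamma(H_0+1)},\qquad K_0=m^{H_0},\qquad n_0=\lfloor\gamma^{-1}\log B\rfloor+1.$$
There is a class $\Pi$ of $m^{bH_0}$ policies with the following property. Consider the plants with deterministic transitions and $\Lambda=\kappa$ on which some member of $\Pi$ gives $c(s_t)\le\kappa e^{-\gamma t}c(s_0)$ from every state. Any method that achieves $\mathbb P(\sup_tc(s_t)\le Bc(s_0))>1/2$ on all of them has
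$$T\ge\lfloor bK_0/4\rfloor-b(H_0+1)-n_0,\qquad M\ge b\Big(\frac{K_0}{4n_0}-1\Big).$$

*Proof.* Take $b$ locks with independent uniform passwords in $\mathcal A^{H_0}$. An attempt lasts $H_0$ steps, and the mode records the letters entered. The observation gives the lock and the position in the word. Let $\Pi$ consist of all deterministic policies.

Every step multiplies $c$ by $e^{-\gamma}$, and the last step of a failed attempt has an extra factor $\kappa$. So a failed attempt multiplies $c$ by $e^\gamma$, and a successful one by $e^{-\gamma H_0}$. Idle modes display a fixed observation. From any state, the policy that enters the passwords fails at most once, so it has the required decay.

For each lock,
$$\mathbb P(\text{the lock is opened})\le\frac{2}{K_0}\,\mathbb E[\text{number of attempts on it}].\tag{10}$$
To see this, fix all randomness except its password. As long as the attempts fail, the words tried form a fixed list. If the list has $j$ distinct words, the lock opens with probability $j/K_0$. The mean number of attempts is at least $\sum_{i=0}^{j-1}(1-i/K_0)\ge j/2$.

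*Length.* Let the plant idle for $T$ steps, present each lock in turn until it is opened, and then idle forever. Training reveals no password. Put $A=\lfloor bK_0/4\rfloor$. By (10), the first $A$ deployed attempts open at most $b/2$ locks on average. So, with probability at least $1/2$, they do not open all the locks. In that event $\log c$ reaches at least $\gamma(A-b(H_0+1)-T)$. This must be at most $\log B<\gamma n_0$.

*Number.* Let each trajectory start at a uniformly chosen lock, and become idle after a success or $n_0$ failures. The lock met at deployment receives at most $n_0(M/b+1)$ attempts on average, training included. If it is never opened, $c$ reaches $e^{\gamma n_0}>B$. By (10), we need $2n_0(M/b+1)/K_0>1/2$. $\square$

**Remark 5.** For these plants, (1) gives $K=m^2K_0$, and we may take $D=bH_0\log_2m$. For fixed $m$ and $\delta$, Theorems 2 and 5 therefore match up to logarithms and factors polynomial in $H$ and $1/\gamma$. Both $M$ and $T$ have worst-case order
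$$\kappa^{(\log m)/\gamma}\log|\Pi|.$$
The proof allows the method to know the family of plants. Hence the lower bounds persist if it is also given a class of $|\Pi|$ functions containing a true Lyapunov function.

### 5.3 The unclipped second moment

Theorems 1 and 3 control a small moment of the state. The next result shows that this loss is inherent, and identifies what the second moment requires. Here $\mathbb E_k^*$ is evaluated only at states that can occur at the start of a block.

**Theorem 6.**

(a) Let $|\Pi|=N<\infty$ and let (8) hold. Suppose that some $\pi^*\in\Pi$ satisfies $\mathbb E_k^*r_k^K\le\omega^K/(eK)$ for a known $\omega\in(0,1)$. Put $L=\log(1+2e\Lambda^{HK}\omega^{-K})$ and $\beta=4L^{-2}\log(1/\omega)$. Then a deterministic controller, without training, achieves
$$\mathbb EC_k\le N^{1/\beta}\omega^{k/2}C_0 .$$
In particular, $\mathbb E\|s_t\|^2\to0$ exponentially.

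(b) For every $\nu\in[1,K)$ and $\varepsilon\in(0,1)$, there are a class of $K$ policies and $K$ plants satisfying (8) for some $\Lambda$, with the following properties. On each plant, one of the policies has $\mathbb E_k^*r_k^\nu\le\varepsilon$. Every controller without training has $\limsup_t\mathbb E\|s_t\|^2=\infty$ on one of the plants.

*Proof.* (a) Use the policies as experts, with uniform initial weights. At each step, choose the action that maximizes the weighted likelihood of the actions taken so far in the block. This retains at least a fraction $1/m$ of the likelihood at each step, so $q_k\ge1/K$. Put
$$z_k=\frac{e(r_k/\omega)^K}{1-1/K},\qquad g_k(i)=p_k(i)\log(1+z_k)\in[0,L].$$
Update the weights by $w_k(i)\propto w_{k-1}(i)e^{-\beta g_k(i)}$. Let $\bar g_k=\sum_iw_{k-1}(i)g_k(i)$.

Hoeffding's lemma bounds the logarithm of the normalizing constant by $-\beta\bar g_k+\beta^2L^2/8$. Since $w_k(\pi^*)\le1$,
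$$\sum_{j\le k}\bar g_j\le\sum_{j\le k}g_j(\pi^*)+\frac{\log N}\beta+\frac{\beta L^2k}8 .$$
We also have $e^{\bar g_k}\ge z_k^{1/K}$ and $(1-1/K)^{K-1}\ge1/e$. These give $r_k\le\omega(1-1/K)e^{\bar g_k}$. Consequently,
$$C_k\le N^{1/\beta}\omega^{k/2}C_0\prod_{j\le k}\Big[(1-1/K)\,e^{g_j(\pi^*)}\Big].\tag{11}$$

Each action sequence has probability at most one under our controller, so
$$\mathbb E_k[p_k(\pi^*)z_k]\le\sum_{\mathbf a}\mathbb E_k^{\mathbf a}[p_k(\pi^*)z_k]=\mathbb E_k^*z_k\le\frac1{K-1}.$$
Since $(1+z)^x\le1+xz$ for $x\in[0,1]$, each factor in the product in (11) has conditional mean at most one. This proves the bound on $\mathbb EC_k$. Condition (8) handles the intermediate times.

(b) Repeat one lock with a password in $\mathcal A^H$, and let $\Pi$ consist of the $K$ words. Only the last step of a block changes $c$. A wrong word multiplies $c$ by $\Lambda$. The password multiplies $c$ by $\Lambda$ with probability $x=\varepsilon\Lambda^{-\nu}$, and by zero otherwise. Thus $\mathbb E_k^*r_k^\nu\le\varepsilon$.

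Let $N_{\mathbf a}$ count the uses of the word $\mathbf a$ in the first $k$ blocks when every multiplier is $\Lambda$. The law of these counts does not depend on the password, and $\sum_{\mathbf a}N_{\mathbf a}=k$. By the inequality of arithmetic and geometric means, the average of $\mathbb EC_k$ over the passwords is
$$\frac{\Lambda^k}K\,\mathbb E\sum_{\mathbf a}x^{N_{\mathbf a}}\ge\Lambda^kx^{k/K}=\big(\varepsilon\Lambda^{K-\nu}\big)^{k/K}.$$
For large $\Lambda$ this diverges. There are finitely many passwords, so $\mathbb EC_k$ is unbounded for one of them. $\square$

Since $r_k$ is a ratio of squared norms, the critical moment of the state has order $2K=2m^H$. The hypothesis of part (a) holds, for example, whenever $r_k\le1/3$ almost surely under $\pi^*$.

## 6 Conclusion and discussion

We have characterized the policy classes for which finite data give an infinite-horizon stability guarantee on an unknown nonlinear stochastic system. We have also determined, up to lower-order factors, how many trajectories are needed and how long they must be. Continued adaptation replaces the mixing assumption, because it bounds the damage that unseen behavior can cause.

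The results have limits. The guarantee is conditional on the class containing a stabilizing policy, and the factor $m^H$ can be very large. Remark 1 and Theorem 5 show that both features are unavoidable at this level of generality. Assumption 1 also excludes noise that persists at the origin. Extensions to such noise and to continuous actions remain open, as does the optimal dependence of $M$ on $\delta$.
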